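# Risk Shaping for Coherent Risk Measures: Exponential Utility Is Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov coherent risk protects a policy against one-step errors in the transition model, but only if the state of the model is the true state of the system. We ask which risk criterion should be optimized when the system may have hidden variables. The criterion must cover every system that reproduces the model's input–output behavior exactly and is then perturbed, at each step, within a given risk envelope.

We answer this question for all law-invariant coherent risk measures. In ergodic MDPs with long horizons, the shape of the envelope is irrelevant and only its relative-entropy radius matters. The optimal criterion is exponential utility, with the radius entering as a surcharge on the cost. This criterion is valid for every hidden-state system. Conversely, one hidden counter of polynomial size forces essentially the same cost on every policy, including policies that know the system and observe the counter.

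For relative-entropy envelopes we also solve the problem exactly over deterministic policies, for every MDP and every finite horizon. The solution is an entropic Bellman equation whose risk aversion may rise along a trajectory but never fall.

## 1 Introduction

A coherent risk measure is a worst-case expectation over a set of perturbed distributions, its *risk envelope* [2]. Nesting such a measure along a Markov decision process (MDP) gives Markov coherent risk [23], which is the value of a robust MDP [20]. Tamar, Chow, Ghavamzadeh and Mannor [24] developed policy gradient methods for this whole class. They closed by asking for a principled method of *risk shaping*: choosing the risk criterion so that optimizing it in a nominal model protects against misspecification of that model.

If the state of the model is the true state, one can take the set of one-step errors as the risk envelope. But the state is itself a modeling choice. Many systems with hidden variables have exactly the input–output behavior of a given MDP, and no amount of data on the modeled variables separates them. They share every expected cost and every law-invariant static risk. They do not share their Markov risk, because small errors can accumulate in a hidden variable and take effect later. In Section 6, one hidden bit turns a certified cost below $0.0003$ into a real cost of $0.9$.

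We therefore formulate risk shaping as the search for the best guarantee that holds in all of these systems. This is a partially observed robust control problem whose hidden state space is chosen by the adversary. Our results are as follows.

- **A shaping formula.** An entropic Bellman equation on the modeled state gives a guarantee for every hidden-state system (Theorem 4.1).
- **A matching converse for the whole class.** Under a bounded-span condition, no policy improves on this guarantee by more than a term that vanishes as the discount factor tends to one (Theorem 4.3). This is our main result. It shows that the infinite-dimensional choice of a risk envelope reduces to one number per state–action pair.
- **An exact formula.** For relative-entropy envelopes we determine the optimal guarantee of deterministic policies at every finite horizon, with no ergodicity assumption (Theorem 5.1).

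**Related Work.** Exponential utility in MDPs goes back to [12]. Its robustness to perturbations that are constrained or penalized *by relative entropy* is well known [21, 10, 20, 18, 26], also in models with a specified hidden state [9]. Theorem 4.1 is a short application of that duality. The new part is the converse, which assumes no entropic structure. For example, the adversary may be limited to the bounded likelihood ratios of conditional value-at-risk (CVaR). Static CVaR was related to a budget of transition errors in [6].

Kupper and Schachermayer [16] showed that law invariance and time consistency essentially single out the entropic risk measure; see [4] for a recent result of this kind in MDPs. Other nested risks thus depend on how information is revealed, and [14] compares them with static risks on a fixed scenario tree. We compute the worst case of this dependence over all state representations.

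Relative entropy is known to govern the asymptotic conversion of one pair of i.i.d. distributions into another [17, 25]. That fact suggests our result. However, the conversion needed here must be causal, must keep the nominal law exact under every action sequence, and must succeed against all controllers at once. Our construction draws on the intertwining of Markov kernels [22], the interval algorithm [8], and the use of a queue length as a Lagrange multiplier [19].

## 2 Preliminaries

An MDP is a tuple $\mathcal M=(\mathcal X,\mathcal A,C,P,\gamma,x_0)$. The state space $\mathcal X$ is countable and the action space $\mathcal A$ is finite. Costs satisfy $C(x,a)\in[0,1]$, each $P(\cdot|x,a)$ has finite support, and $\gamma\in(0,1)$.

We write $\mathrm{KL}$ for relative entropy. For a finitely supported law $p$, the Gibbs variational principle states that
$$
\log \mathbb E_p[e^{f}]=\max_q\big\{\mathbb E_q[f]-\mathrm{KL}(q\|p)\big\}, \tag{1}
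$$
with the maximum attained at $q\propto p\,e^f$.

### 2.1 Coherent Risk Measures

Throughout, a risk measure $\rho$ is a law-invariant coherent functional of bounded costs on the probability space $[0,1]$. Coherent means convex, monotone, translation equivariant and positively homogeneous.

By law invariance, $\rho$ assigns a value $\rho_p(Z)$ to each cost $Z$ on a finite probability space $(\Omega,p)$. Its envelope there is
$$
\mathcal U(p)=\{q:\ \mathbb E_q[Z]\le\rho_p(Z)\text{ for all }Z\}.
$$
We have $\rho_p(Z)=\max_{q\in\mathcal U(p)}\mathbb E_q[Z]$ [2], and every $q\in\mathcal U(p)$ satisfies $q\ll p$.

**Lemma 2.1.** *If $q\in\mathcal U(p)$ and $\kappa$ is a Markov kernel between finite sets, then $q\kappa\in\mathcal U(p\kappa)$.*

*Proof.* A law-invariant coherent risk measure satisfies $\rho(\mathbb E[Z|\mathcal G])\le\rho(Z)$ for every $\sigma$-algebra $\mathcal G$ ([15] and [7, Section 4.5]). Hence $\mathbb E_{q\kappa}[Z]=\mathbb E_q[\kappa Z]\le\rho_p(\kappa Z)\le\rho_{p\kappa}(Z)$. ∎

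The *radius* of $\rho$ is
$$
\delta(\rho)=\sup\{\mathrm{KL}(q\|p):\ (\Omega,p)\text{ finite},\ q\in\mathcal U(p)\}.
$$
Each pair $(x,a)$ carries a risk measure with envelope $\mathcal U_{x,a}$ and radius $\delta(x,a)$. Unless stated otherwise, $0<\delta_{\min}\le\delta(x,a)\le\delta_{\max}<\infty$.

### 2.2 Dynamic Risk Measures

A *realization* $\mathcal N$ of $\mathcal M$ consists of a countable state space $\mathcal S$, an observation map $\phi:\mathcal S\to\mathcal X$, finitely supported transitions $\tilde P(\cdot|s,a)$, and a finitely supported initial law $\nu$ on $\phi^{-1}(x_0)$. We require, for all $n$, all actions and all observations, that
$$
\sum_{s_0,\dots,s_n:\ \phi(s_t)=x_t}\nu(s_0)\prod_{t<n}\tilde P(s_{t+1}|s_t,a_t)=\prod_{t<n}P(x_{t+1}|x_t,a_t). \tag{2}
$$
Thus $\mathcal M$ is an exact model of the observed process $x_t=\phi(s_t)$.

A *perturbation* selects the law of $s_{t+1}$, after each history, from $\mathcal U_{x_t,a_t}(\tilde P(\cdot|s_t,a_t))$. The normalized risk of a policy $\pi$ is
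$$
J(\mathcal N,\pi)=(1-\gamma)\sup_{\text{perturbations}}\mathbb E\Big[\sum_{t\ge0}\gamma^tC(x_t,a_t)\Big].
$$
For a deterministic stationary policy, this is $1-\gamma$ times the Markov coherent risk of [23, 24] in $\mathcal N$, averaged over the initial state.

## 3 Problem Formulation

Let $\Pi_{\rm obs}$ be the set of randomized policies that depend on past observations and actions. Let $\Pi(\mathcal N)$ be the set of all randomized history-dependent policies in $\mathcal N$; these also see $s_t$. The risk shaping problem is to compute
$$
v^+=\inf_{\pi\in\Pi_{\rm obs}}\ \sup_{\mathcal N}\ J(\mathcal N,\pi)
$$
and to find a criterion on $\mathcal M$ whose minimizers achieve it. We also consider
$$
v^-=\sup_{\mathcal N}\ \inf_{\pi\in\Pi(\mathcal N)}J(\mathcal N,\pi),
$$
in which the controller is told the realization and sees its state. Clearly $v^-\le v^+$.

## 4 Shaping Formula for General Coherent Risk

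For $\beta>0$ and bounded $W:\mathcal X\to\mathbb R$, let
$$
H_\beta(x,a;W)=C(x,a)+\frac{\delta(x,a)}{\beta}+\frac1\beta\log\sum_{x'}P(x'|x,a)\,e^{\beta W(x')}.
$$
For a stationary policy $\mu(a|x)$, define $V^\mu_\beta$ and $V_\beta$ by
$$
V_\beta^\mu(x)=\sum_a\mu(a|x)H_\beta(x,a;\gamma V^\mu_\beta),\qquad V_\beta(x)=\min_aH_\beta(x,a;\gamma V_\beta). \tag{3}
$$
Both right-hand sides are $\gamma$-contractions, so the bounded solutions are unique. A deterministic greedy policy $\mu_\beta$ satisfies $V_\beta^{\mu_\beta}=V_\beta$. The *shaped value* is
$$
v=(1-\gamma)\inf_{\beta>0}V_\beta(x_0).
$$
It depends on the risk measures only through their radii. Since
$$
\delta_{\min}/\beta\le(1-\gamma)V_\beta\le1+\delta_{\max}/\beta, \tag{4}
$$
we have $v\le1$.

**Theorem 4.1.** *For every realization $\mathcal N$, every stationary $\mu(a|x)$ and every $\beta>0$,*
$$
J(\mathcal N,\mu)\le(1-\gamma)V_\beta^\mu(x_0).
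$$
*In particular, $v^+\le v$.*

The converse uses a condition familiar from average-cost control.

**Assumption 4.2.** *There is $D<\infty$ such that $V_\beta(x)-V_\beta(y)\le D$ for all $x,y\in\mathcal X$ and all $\beta>\delta_{\min}$.*

We say that the envelopes *admit $(\eta,L)$-signals* if, for each $(x,a)$, there are a finite space $(\Omega,p)$ and a law $q\in\mathcal U_{x,a}(p)$ with
$$
\mathrm{KL}(q\|p)\ge\delta(x,a)-\eta,\qquad |\log(q/p)|\le L\ \text{ on the support of }q.
$$
If only finitely many distinct risk measures are used, this holds for every $\eta>0$ with some finite $L$, by the definition of the radius.

**Theorem 4.3.** *Let Assumption 4.2 hold, and let the envelopes admit $(\eta,L)$-signals with $\eta\ge0$. Put $M=2D+4(L+3)/\delta_{\min}$ and let $0<\varepsilon\le1/4$.*

*There is a realization $\mathcal N$ on $\mathcal X\times\mathcal B$, with $|\mathcal B|\le M\delta_{\min}/(4\varepsilon^4)$, such that every $\pi\in\Pi(\mathcal N)$ satisfies*
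$$
J(\mathcal N,\pi)\ \ge\ v-\frac{4\eta}{\delta_{\min}}-11M\varepsilon-2M(1-\gamma)\frac{\log(1/\varepsilon)}{\varepsilon^2}. \tag{5}
$$
*A single stationary perturbation achieves (5) against all policies.*

The bound depends on the size of $\mathcal X$ only through $D$. Call a finite MDP *ergodic* if every deterministic stationary policy induces an irreducible chain.

**Corollary 4.4 (Universality).** *Let $\mathcal M$ be finite and ergodic.*

1. *For arbitrary risk measures with radii in $(0,\infty)$, we have $v^-\le v^+\le v$, and $v-v^-\to0$ as $\gamma\to1$.*
2. *Suppose one risk measure $\rho$ is used everywhere. If $\delta(\rho)=0$, then $v^+$ is the normalized risk-neutral value. If $\delta(\rho)=\infty$, then $v^-$ and $v^+$ are within $o(1)$, as $\gamma\to1$, of the normalized value of the game in which nature picks any successor of positive probability.*

The proofs are in Appendices A–C. The idea behind Theorem 4.3 is that a hidden counter can store likelihood ratio. Under the nominal law the counter is almost never high, so its high values can drive the observations without affecting (2). The perturbation charges the counter at rate $\delta$, and distorting an observed transition drains it by the relative entropy of the distortion. The level of the counter sets the risk aversion $\beta$ of that distortion, which lets one system adapt to every controller.

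Some condition like ergodicity is necessary. Suppose that $x_0$ is free and leads with equal probabilities to absorbing states of cost $0$ and $1$. For CVaR at a level $\alpha\in(1/2,1)$, we then have $v^+\le1/(2\alpha)$, whereas (3) gives $v\to1$.

In [24], the risk measure acts on the transition law after averaging over a randomized action. When the risk measure depends only on $x$, (5) also holds under that convention (see Appendix B.3). The bound $v^+\le v$ holds as well, because $\mu_\beta$ is deterministic.

### 4.1 Example 1: CVaR and Entropic Value-at-Risk

The envelope of $\mathrm{CVaR}_\alpha$ is $\{q\le p/\alpha\}$. The envelope of entropic value-at-risk (EVaR) at level $\alpha$ is the larger set $\{\mathrm{KL}(q\|p)\le\log(1/\alpha)\}$ [1].

Both have radius $\log(1/\alpha)$, attained by conditioning on an event of probability $\alpha$. We may therefore take $\eta=0$ and $L=\log(1/\alpha)$. For a fixed ergodic MDP and fixed $\alpha\in(0,1)$, the choice $\varepsilon=(1-\gamma)^{1/3}$ gives
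$$
0\le v-v^-=O\Big((1-\gamma)^{1/3}\log\tfrac1{1-\gamma}\Big).
$$
The two measures have different Markov risks, but the same shaped value $v$.

### 4.2 Example 2: Spectral Risk

For a spectral risk measure with spectrum $\sigma$, the envelope consists of the densities dominated by $\sigma$ in convex order. Jensen's inequality and averaging over finer and finer partitions give
$$
\delta=\int_0^1\sigma(u)\log\sigma(u)\,du.
$$
Two spectra with the same entropy thus lead to the same shaped criterion.

### 4.3 General Shaping Algorithm

The last term of $H_\beta$ is nondecreasing in $\beta$. Hence, for $\beta'\le\beta$,
$$
(1-\gamma)V_{\beta'}\le(1-\gamma)V_\beta+\delta_{\max}(1/\beta'-1/\beta).
$$
By (4), values $\beta<\delta_{\min}$ may be ignored. For a tolerance $\tau>0$, this gives the following procedure.

1. Compute the radius $\delta(x,a)$ of each envelope.
2. Solve (3) for $1/\beta=j\tau/\delta_{\max}$, where $j=1,\dots,\lceil\delta_{\max}/(\tau\delta_{\min})\rceil$.
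3. Return the policy $\mu_\beta$ with the smallest $V_\beta(x_0)$.

The returned policy has risk at most $v+\tau$ in every realization.

Each problem in step 2 is an entropic-risk MDP with cost $C+\delta/\beta$, so no convex program over an envelope has to be solved. For such finite MDPs, [26, Theorems 3 and 4] give a policy gradient formula and, under an exploration condition, global convergence of the exact tabular method. Policy gradient for Markov coherent risk, in contrast, can stop at suboptimal points [13].

### 4.4 Large Fully Observed State Spaces

The lower bound also applies when the state is visible but takes too many values to be revisited. Let $\mathcal M_m$ be $\mathcal M$ with a fresh uniform label in $\{1,\dots,m\}$ appended to the state at each step. These labels do not change its optimal Markov risk.

**Corollary 4.5.** *In the setting of Theorem 4.3, let $m$ be a multiple of $|\mathcal B|$. Consider a procedure that samples trajectories from the initial law, chooses their actions, and observes at most $n$ states in total.*

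*Suppose that, for every transition kernel and initial law on $\mathcal X\times\{1,\dots,m\}$, it outputs an upper bound on the optimal normalized Markov risk with probability at least $1-\zeta$. Then its output on $\mathcal M_m$ is at least the right-hand side of (5), with probability at least $1-\zeta-n^2|\mathcal B|/m$.*

Thus a trajectory-based method whose sample size is independent of the number of states cannot certify appreciably less than the shaped value. The actor-critic method of [24] is outside this class, because it draws several successors of the same state.

## 5 Exact Shaping Formula for Relative-Entropy Envelopes

We now drop Assumption 4.2 and fix a finite horizon $T\ge1$. Let $J_T(\mathcal N,\pi)$ be the supremum, over perturbations, of $\mathbb E\sum_{t=0}^T\gamma^tC(x_t,a_t)$.

For $\beta\ge0$, define $\hat V_T(x,\beta)=\gamma^T\min_aC(x,a)$ and
$$
\hat V_t(x,\beta)=\min_a\ \inf_{\beta'\ge\beta,\ \beta'>0}\Big\{\gamma^tC(x,a)+\frac{\delta(x,a)}{\beta'}+\frac1{\beta'}\log\sum_{x'}P(x'|x,a)\,e^{\beta'\hat V_{t+1}(x',\beta')}\Big\}. \tag{6}
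$$

**Theorem 5.1.** *Let $\mathcal U_{x,a}(p)=\{q:\mathrm{KL}(q\|p)\le\delta(x,a)\}$. Then*
$$
\min_{\pi\in\Pi_{\rm obs}\ \mathrm{deterministic}}\ \sup_{\mathcal N}\ J_T(\mathcal N,\pi)=\hat V_0(x_0,0).
$$
*For any other envelopes with the same radii, the left-hand side is at most the right-hand side.*

The proof is in Appendix D. For constant $\delta$, the theorem places the shaped criterion between the static and dynamic objectives of [24]:

| Risk aversion $\beta_t$ along a trajectory | Resulting criterion |
|---|---|
| unrestricted | Markov EVaR at level $e^{-\delta}$ |
| nondecreasing | worst case over realizations |
| constant | static EVaR at level $e^{-T\delta}$ |

The monotonicity arises because a hidden state lets the adversary save its entropy budget but not borrow it. Monotone multipliers play a similar role for borrowing constraints in finance [11].

## 6 Numerical Illustration

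Both examples use $\mathrm{CVaR}_{0.9}$, so a transition probability may grow by a factor of at most $10/9$. Costs are normalized and computed in the limit $\gamma\to1$.

**A maintenance problem.** At the start of each cycle, an operator may service a machine or run it. Service takes one step and costs $0.01$. A run takes $100$ free steps. With probability $0.9^{100}$ it is followed by a breakdown, which lasts $900$ steps of unit cost.

Markov CVaR raises the breakdown probability to $0.9^{99}$. It therefore recommends running, and certifies a cost of about $2.7\times10^{-4}$.

Now suppose that each run starts with a hidden fault. The fault survives each step with probability $0.9$, and causes the breakdown if it survives all $100$ steps. This is a realization of the same MDP. An admissible perturbation makes survival certain, and running then costs $0.9$. The shaped value is at most $0.01$, so by Theorem 4.1 the procedure of Section 4.3, with a small tolerance, chooses service.

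**Fair coin flips.** Let the costs be independent fair bits, with no control. Their Markov CVaR is $5/9\approx0.556$. The shaped value is the solution $r>1/2$ of
$$
r\log(2r)+(1-r)\log(2-2r)=\log(10/9),
$$
namely $r\approx0.725$. By Theorem 4.3, there are finite hidden Markov chains whose outputs are exactly independent fair bits and whose Markov CVaR is arbitrarily close to $r$.

## 7 Conclusion

When the state representation is not trusted, long-horizon risk shaping in ergodic MDPs has the same solution for every law-invariant coherent envelope of finite positive radius. One computes the radius, adds it to the cost at price $1/\beta$, and optimizes an exponential utility. The freedom to choose the shape of an envelope is then useful only to the extent that the modeled state is known to be complete.

Two questions remain open. We do not know whether the exponent $1/3$ in Section 4.1 is optimal. We also have an exact short-horizon formula only for relative-entropy envelopes and deterministic policies.

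## A Proof of Theorem 4.1

Fix $\mathcal N$, $\mu$ and a perturbation. Expectations refer to the perturbed law. Write $\delta_t=\delta(x_t,a_t)$. Let $k_t$ be the relative entropy, with respect to $P(\cdot|x_t,a_t)$, of the perturbed law of $x_{t+1}$ given $(x_0,a_0,\dots,x_t,a_t)$.

By (2), the nominal law of the observed trajectory is that of $\mathcal M$ under $\mu$. By the chain rule, the relative entropy between the perturbed and nominal laws of $(x_0,a_0,\dots,x_n)$ is therefore $\mathbb E\sum_{t<n}k_t$. For the full trajectory $(s_0,a_0,\dots,s_n)$, it is at most $\mathbb E\sum_{t<n}\delta_t$. Data processing gives
$$
\mathbb E\sum_{t<n}k_t\le\mathbb E\sum_{t<n}\delta_t. \tag{7}
$$
Multiply by $(1-\gamma)\gamma^{n-1}$ and sum over $n\ge1$ to obtain $\mathbb E\sum_t\gamma^t(\delta_t-k_t)\ge0$.

By (1) and (3),
$$
\mathbb E V^\mu_\beta(x_t)\ge\mathbb E\Big[C(x_t,a_t)+\frac{\delta_t-k_t}{\beta}+\gamma V^\mu_\beta(x_{t+1})\Big].
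$$
Multiplying by $\gamma^t$ and summing gives $V^\mu_\beta(x_0)\ge\mathbb E\sum_t\gamma^tC(x_t,a_t)$. ∎

## B Proof of Theorem 4.3

We construct the realization in B.1–B.3. In B.4–B.5 we show that the cost plus the expected change of a bounded potential is nearly $v$ or more, for every state and action.

### B.1 Subsolutions

Put $v'=v-(1-\gamma)D$. Define
$$
W_\beta=\gamma(V_\beta-\inf V_\beta)\ \text{ for }\beta>\delta_{\min},\qquad W_\beta=0\ \text{ for }\beta\le\delta_{\min}.
$$
Then $0\le W_\beta\le D$. Moreover, for all $\beta,x,a$,
$$
H_\beta(x,a;W_\beta)\ge W_\beta(x)+v'. \tag{8}
$$
Indeed, for $\beta>\delta_{\min}$ the left-hand side is at least
$$
V_\beta(x)-\gamma\inf V_\beta=W_\beta(x)+(1-\gamma)V_\beta(x),
$$
and $V_\beta(x)\ge V_\beta(x_0)-D$. For $\beta\le\delta_{\min}$, it is at least $\delta_{\min}/\beta\ge1\ge v'$.

### B.2 The Counter and the Potential

Set
$$
b_0=\delta_{\min}/4,\qquad R=M/\varepsilon^2,\qquad h=\varepsilon/R.
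$$
The definition of $M$ gives
$$
Mb_0\ge L+3,\qquad 2D/R\le\varepsilon^2\le1/16,\qquad Rb_0\ge3/\varepsilon^2. \tag{9}
$$
Let $\mathcal B=\{b_0,b_0+h,\dots,b_{\max}\}$, where $b_{\max}$ is the first grid point that is at least $b_0/\varepsilon$. Since $b_0/h\ge2$, we have
$$
b_{\max}\le2b_0/\varepsilon,\qquad |\mathcal B|\le b_0/(\varepsilon h)=M\delta_{\min}/(4\varepsilon^4).
$$

For $u\in(0,1]$, put
$$
\ell(u)=b_0+R^{-1}\log(1/u),
$$
and let $b(u)$ be the largest element of $\mathcal B$ that is at most $\ell(u)$. The intervals $I_b=\{u:b(u)=b\}$ partition $(0,1]$. Let $\nu(b)$ be the length of $I_b$.

For real $b>0$, define
$$
\Phi(x,b)=R\log b+\max_{\beta\in\mathcal B}\big\{W_\beta(x)-\varepsilon R\,|\log(b/\beta)|\big\}.
$$
This function is nondecreasing in $b$, because $\varepsilon<1$.

For $b\in\mathcal B$, fix a maximizer $\beta=\beta(x,b)$. Comparison with the choice $\beta=b$ gives $|\log(b/\beta)|\le D/(\varepsilon R)\le\varepsilon/2$. Hence
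$$
|b/\beta-1|\le\varepsilon,\qquad\beta\le2b. \tag{10}
$$

### B.3 The Realization

Fix $(x,a)$. Write $P=P(\cdot|x,a)$ and $\delta=\delta(x,a)$. All laws of $x'$ below live on the support of $P$.

**The law of the next observation.** Call $b\in\mathcal B$ *high* if $b>2b_0$, and *low* otherwise. For high $b$, set
$$
Q_b(x')\propto P(x')\,e^{\beta W_\beta(x')},\qquad\beta=\beta(x,b).
$$
By (10), $e^{-2Db}\le Q_b/P\le e^{2Db}$.

The high values have total mass $w\le e^{-Rb_0}\le\varepsilon^2/3$. By (9), we also have
$$
\sum_{b\text{ high}}\nu(b)\frac{Q_b(x')}{P(x')}\le\int_{\ell(u)>2b_0}e^{2D\ell(u)}\,du=\frac{e^{(4D-R)b_0}}{1-2D/R}\le\frac12.
$$
For low $b$, we may therefore define the probability vector
$$
Q_b=\frac1{1-w}\Big(P-\sum_{c\text{ high}}\nu(c)Q_c\Big).
$$
It lies between $P/2$ and $P/(1-w)$, so $\mathrm{KL}(Q_b\|P)\le2w\le\varepsilon$. Altogether,
$$
\sum_b\nu(b)Q_b=P,\qquad\tfrac12e^{-2Db}\le Q_b/P\le2e^{2Db}\quad(b\in\mathcal B). \tag{11}
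$$

Write $k_b=\mathrm{KL}(Q_b\|P)$. For every $b\in\mathcal B$ and $\beta=\beta(x,b)$,
$$
C(x,a)+\frac{\delta-k_b+\varepsilon}{\beta}+\mathbb E_{Q_b}[W_\beta]\ge W_\beta(x)+v'. \tag{12}
$$
For high $b$, this follows from (8) and the equality case of (1). For low $b$, (10) gives $\beta\le4b_0=\delta_{\min}$. Then $W_\beta=0$, and the left-hand side is at least $\delta/\beta\ge1$.

**The transition.** Let $(\Omega,p,q)$ be an $(\eta,L)$-signal for $(x,a)$, with $p>0$ on $\Omega$. Put
$$
\xi=q/p,\qquad p_0=p(\xi=0),\qquad F(t)=\sum_\omega p(\omega)\min\{1,t\xi(\omega)\}.
$$
Note that $F(t)\le t$. From state $(x,b)$ under action $a$, the nominal kernel $\tilde P$ acts as follows.

1. Draw independently $u$ uniformly from $I_b$, $x'\sim Q_b$, and $\omega\sim p$.
2. Set $u'=P(x')^{-1}\int_0^uQ_{b(y)}(x')\,dy$.
3. Set $u''=F(u'/\xi(\omega))$ if $\xi(\omega)>0$, and $u''=1-p_0+p_0u'$ otherwise.
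4. Move to $(x',b')$, where $b'=b(u'')$.

The initial state is $(x_0,b)$ with $b\sim\nu$, and $\phi(x,b)=x$.

**Lemma B.1.** *This defines a realization of $\mathcal M$.*

*Proof.* Suppose $b\sim\nu$. Then $u$ is uniform on $(0,1]$, and $x'\sim P$ by (11).

The number $u'$ is the conditional distribution function of $u$ given $x'$, evaluated at $u$. That function is continuous, so $u'$ is uniform and independent of $x'$.

Next, $F(t)=\Pr(\xi>0,\ u'/\xi\le t)$ is continuous in $t$. Hence $u''$ is uniform on $(0,1-p_0]$ given $\xi>0$. It is uniform on $(1-p_0,1]$ given $\xi=0$. Thus $u''$ is uniform on $(0,1]$ and independent of $x'$, which means that
$$
\sum_b\nu(b)\,\tilde P(x',b'|x,b,a)=P(x'|x,a)\,\nu(b').
$$
Applying this identity at successive times gives (2). ∎

**The perturbation.** Draw $\omega$ from $q$ instead of $p$, and change nothing else. The next state is generated from $\omega$ by the same Markov kernel in both cases. By Lemma 2.1, this perturbation is admissible.

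If the risk measure depends only on $x$, we can use one signal for all actions and include the draw of a randomized action in that kernel. The perturbation is then also admissible under the convention of [24].

### B.4 Drift of the Counter

From now on, expectations refer to one perturbed transition from $(x,b)$ under $a$.

**Lemma B.2.** *There is a random variable $\hat\Delta$ such that*
$$
b'\ge b+\hat\Delta/R,\qquad|\hat\Delta|\le Mb,\qquad\mathbb E\hat\Delta\ge\delta-\eta-k_b+\varepsilon-5\varepsilon Mb.
$$

*Proof.* Let $d=\mathrm{KL}(q\|p)$, so that $\delta-\eta\le d\le L$. Define the probability vector $\bar Q_u=u^{-1}\int_0^uQ_{b(y)}\,dy$, and put
$$
\Delta=\log\xi(\omega)-\log\frac{\bar Q_u(x')}{P(x')}-\varepsilon.
$$
Under the perturbation, $\xi(\omega)>0$ almost surely. Therefore
$$
u''\le \frac{u'}{\xi(\omega)}=\frac{u\,\bar Q_u(x')}{P(x')\,\xi(\omega)}.
$$
Since $\ell(u)\ge b$ and $b(u'')\ge\min\{b_{\max},\ell(u'')-h\}$, it follows that
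$$
b'\ge\min\{b_{\max},\,b+\Delta/R\}. \tag{13}
$$

*Size of $\Delta$.* Let $y$ be uniform on $(0,u]$. Then $E=\log(u/y)$ is a standard exponential variable, and $b(y)\le b+h+E/R$. This holds trivially if $b=b_{\max}$, and otherwise because $\ell(u)<b+h$.

Averaging (11) over $y$, with Jensen's inequality for the lower bound, gives
$$
\tfrac12e^{-2D(b+h+1/R)}\le\frac{\bar Q_u}{P}\le\frac{2e^{2D(b+h)}}{1-2D/R}.
$$
By (9), $|\log(\bar Q_u/P)|\le2Db+1$. Hence $|\Delta|\le2Db+L+2\le Mb$.

*Case 1: $(1+\varepsilon^2)b\le b_{\max}$.* Take $\hat\Delta=\Delta$. Since $|\Delta|/R\le\varepsilon^2b$, (13) gives $b'\ge b+\hat\Delta/R$. Also,
$$
\mathbb E[\Delta\,|\,u]=d-k_b+\mathrm{KL}(Q_b\|\bar Q_u)-\varepsilon\ge d-k_b-\varepsilon.
$$

*Case 2: $(1+\varepsilon^2)b>b_{\max}$.* Here $b_0\le2\varepsilon b$. Take $\hat\Delta=\min\{\Delta,0\}$, so that (13) again gives $b'\ge b+\hat\Delta/R$. By (1), for each $u$,
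$$
\mathbb E_{Q_b}\big[(\log(\bar Q_u/P))_+\big]\le k_b+\log\sum_{x'}\max\{P(x'),\bar Q_u(x')\}\le k_b+\log2.
$$
Consequently,
$$
\mathbb E\hat\Delta\ge-L-k_b-\log2-\varepsilon\ge d-k_b-\varepsilon-(2L+1),
$$
and $2L+1\le2Mb_0\le4\varepsilon Mb$.

In both cases, $\mathbb E\hat\Delta\ge d-k_b-\varepsilon-4\varepsilon Mb$. The claim follows from $d\ge\delta-\eta$ and $2\varepsilon\le\varepsilon Mb$. ∎

### B.5 Drift of the Potential

Let $\beta=\beta(x,b)$ and $z=\hat\Delta/(Rb)$. Then $|z|\le\varepsilon^2$ and $b'\ge b(1+z)$. Use the monotonicity of $\Phi$, and keep the same $\beta$ in the maximum at the next state. This gives
$$
\Phi(x',b')-\Phi(x,b)\ge W_\beta(x')-W_\beta(x)+R\log(1+z)-\varepsilon R\,|\log(1+z)|.
$$
We have $\log(1+z)\ge z-z^2$ and $|\log(1+z)|\le2|z|$. The last two terms therefore sum to at least $\hat\Delta/b-3M\varepsilon$. By (10), $\hat\Delta/b\ge\hat\Delta/\beta-M\varepsilon$.

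Lemma B.2, together with $\beta\ge b_0$ and $b/\beta\le5/4$, gives
$$
\frac{\mathbb E\hat\Delta}{\beta}\ge\frac{\delta-k_b+\varepsilon}{\beta}-\frac{\eta}{b_0}-7M\varepsilon.
$$
Combining these bounds with (12), we obtain, for every state $(x,b)$ and every action $a$,
$$
C(x,a)+\mathbb E\,\Phi(x',b')-\Phi(x,b)\ge v'-\frac{4\eta}{\delta_{\min}}-11M\varepsilon. \tag{14}
$$

Now run any policy in $\Pi(\mathcal N)$, and let $\Phi_t$ be the potential at time $t$. On $\mathcal X\times\mathcal B$, the oscillation of $\Phi$ is at most $D+R\log(2/\varepsilon)$. Hence
$$
\sum_t\gamma^t(\Phi_{t+1}-\Phi_t)=(1-\gamma)\sum_t\gamma^t\Phi_{t+1}-\Phi_0\le D+R\log(2/\varepsilon).
$$
Taking expectations in (14) and summing with weights $(1-\gamma)\gamma^t$ gives
$$
J(\mathcal N,\pi)\ge v-\frac{4\eta}{\delta_{\min}}-11M\varepsilon-(1-\gamma)\big(2D+R\log(2/\varepsilon)\big).
$$
Finally, $2D+R\log(2/\varepsilon)\le2R\log(1/\varepsilon)$, by (9) and $\varepsilon\le1/4$. This proves (5). ∎

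## C Proofs of the Corollaries

**Proof of Corollary 4.4.** Let $p_{\min}$ be the smallest positive transition probability. If $x'$ is a possible successor of $x$ under $\mu_\beta$, then (3) and (4) give
$$
V_\beta(x)\ge\gamma V_\beta(x')-\frac{\log(1/p_{\min})}{\beta}\ge V_\beta(x')-1-\frac{\delta_{\max}+\log(1/p_{\min})}{\beta}.
$$
Under $\mu_\beta$, every state leads to every other in fewer than $|\mathcal X|$ steps. Assumption 4.2 therefore holds, for every $\gamma$, with
$$
D=|\mathcal X|\Big(1+\frac{\delta_{\max}+\log(1/p_{\min})}{\delta_{\min}}\Big).
$$
Fix $\eta>0$ and a corresponding $L$. In (5), let $\gamma\to1$, then $\varepsilon\to0$, and finally $\eta\to0$. With Theorem 4.1, this proves part 1.

If $\delta(\rho)=0$, only the trivial perturbation is admissible, and the claim follows from (2).

Let $\delta(\rho)=\infty$. Perturbed laws are absolutely continuous with respect to the nominal law on finite horizons. Observed transitions therefore stay in the supports of $P$, and $v^+$ is at most the value of the stated game.

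For the lower bound, note that Appendix B uses $\delta$ only through (3) and the existence of signals. We may thus apply it with the constant $\delta=1+\log(1/p_{\min})$ and $\eta=0$. For this choice,
$$
H_\beta(x,a;W)\ge C(x,a)+\max_{x':\,P(x'|x,a)>0}W(x').
$$
The corresponding shaped value is then at least the value of the game, and the same limits in (5) complete the proof. ∎

**Proof of Corollary 4.5.** Choose $f:\{1,\dots,m\}\to\mathcal B$ uniformly among maps whose fibers all have the same size. Let $\mathcal N_f$ be the realization of Theorem 4.3, with the counter $b$ displayed as a fresh uniform label in $f^{-1}(b)$.

This is a fully observed MDP on $\mathcal X\times\{1,\dots,m\}$. By Lemma 2.1, the perturbation remains admissible, so (14) and (5) hold in it. The procedure's output on $\mathcal N_f$ is therefore at least the right-hand side of (5), with probability at least $1-\zeta$.

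Consider an ideal experiment in which $\mathcal N$ runs nominally and the labels are drawn uniformly without replacement, independently of the counter. By (2), its $\mathcal X$-process evolves according to $\mathcal M$.

In $\mathcal N_f$, reveal $f$ only on the labels used so far. By symmetry, a label that is new is uniform among the unused labels, whatever the counter. Hence $\mathcal N_f$ can be coupled with the ideal experiment until a label repeats. A repeat has probability at most $n^2|\mathcal B|/(2m)$.

Likewise, $\mathcal M_m$ can be coupled with the ideal experiment except with probability $n^2/(2m)$. The two laws of the procedure's output thus differ by at most $n^2|\mathcal B|/m$ in total variation. ∎

## D Proof of Theorem 5.1

The following lemma applies the splitting technique of [3] along a level set of relative entropy. A related device appears in dynamic information acquisition [5].

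**Lemma D.1.** *Let $q\ll p$ be laws on a finite set $Y$, and let $d>0$. There is a Markov kernel from $Y$ to a finite set of signals such that:*

1. *the two laws of the signal have relative entropy $(\mathrm{KL}(q\|p)-d)_+$;*
2. *$\mathrm{KL}(q(\cdot|\sigma)\|p(\cdot|\sigma))\le d$ for each signal $\sigma$ of positive $q$-probability.*

*Proof.* If $\mathrm{KL}(q\|p)\le d$, use a constant signal. Otherwise, assume $p>0$ on $Y$ and put $r=q/p$. For a law $p'$ with $\mathbb E_{p'}r>0$, let
$$
g(p')=\mathrm{KL}\big(rp'/\mathbb E_{p'}r\ \big\|\ p'\big).
$$
Write $\mathbf 1_y$ for the point mass at $y$.

If $r(y)>0$, then $g$ is continuous on the segment from $p$ to $\mathbf 1_y$, with $g(p)>d$ and $g(\mathbf 1_y)=0$. Choose $s_y\in(0,1)$ such that $p_y=(1-s_y)p+s_y\mathbf 1_y$ satisfies $g(p_y)=d$. If $r(y)=0$, take $s_y=1$ and $p_y=\mathbf 1_y$.

Probability weights $m_y\propto p(y)/s_y$ satisfy $\sum_ym_yp_y=p$. Use the kernel that sends $y'$ to the signal $y$ with probability $m_yp_y(y')/p(y')$.

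Signals with $r(y)=0$ have $q$-probability zero. Given any other signal $y$, the two conditional laws are $p_y$ and $rp_y/\mathbb E_{p_y}r$, whose relative entropy is $d$. The chain rule gives the first claim. ∎

Fix a deterministic $\pi\in\Pi_{\rm obs}$. Let $\mathbf P$ be the nominal law of $(x_0,\dots,x_T)$, which has finite support. For a law $\mathbf Q\ll\mathbf P$, define $k_t$ and $\delta_t$ as in Appendix A.

**Lemma D.2.** *For relative-entropy envelopes, $\mathbf Q$ is the observed law of some perturbed realization if and only if*
$$
\mathbb E_{\mathbf Q}\sum_{t<\tau}(k_t-\delta_t)\le0 \tag{15}
$$
*for every stopping time $1\le\tau\le T$ of the observed process.*

*Proof.* For necessity, apply the argument for (7) to trajectories stopped at $\tau$.

For sufficiency, we attach a signal $\sigma_t$ to each observed history $x_{0:t}$, working backward from a constant $\sigma_T$. Each signal has a nominal law and a perturbed law. Let $e_t$ be their relative entropy. At histories of $\mathbf Q$-probability zero, take the next-step kernel of $\mathbf Q$ to be the nominal one.

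At the history $x_{0:t}$, form two laws $p$ and $q$ of the pair $(x_{t+1},\sigma_{t+1})$:

- For $p$, draw $x_{t+1}$ from $\mathbf P(\cdot|x_{0:t})$, and then $\sigma_{t+1}$ from its nominal law.
- For $q$, draw $x_{t+1}$ from $\mathbf Q(\cdot|x_{0:t})$, and then $\sigma_{t+1}$ from its perturbed law.

Define $\sigma_t$ by Lemma D.1 with $d=\delta_t$. The chain rule gives
$$
e_T=0,\qquad e_t=\big(k_t-\delta_t+\mathbb E_{\mathbf Q}[e_{t+1}|x_{0:t}]\big)_+.
$$
This is the optimal stopping recursion for the sums in (15), with immediate stopping allowed. Thus $e_0=0$, and $\sigma_0$ is constant.

Take $(x_{0:t},\sigma_t)$ as the hidden state. Its nominal transition is $p(\cdot|\sigma_t)$. Its perturbed transition is $q(\cdot|\sigma_t)$ where this is defined, and the nominal one elsewhere. By Lemma D.1, the perturbation is admissible.

By forward induction, in each of the two systems, $\sigma_t$ has its designated law given $x_{0:t}$. The observed laws are therefore $\mathbf P$ and $\mathbf Q$.

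From time $T$ on, or once an action differs from $\pi$, discard the signal and follow $P$. Then (2) holds for all action sequences. ∎

**Proof of the theorem.** Let $Z=\sum_{t=0}^T\gamma^tC(x_t,a_t)$. By Lemma D.2, $\sup_{\mathcal N}J_T(\mathcal N,\pi)$ is the maximum of $\mathbb E_{\mathbf Q}Z$ subject to the finitely many constraints (15).

Each constraint function is the relative entropy of the stopped trajectory minus a linear function of $\mathbf Q$, so it is convex. The law $\mathbf Q=\mathbf P$ is strictly feasible. By Lagrangian duality, the maximum equals
$$
\inf_{m\ge0}\ \max_{\mathbf Q}\ \mathbb E_{\mathbf Q}\Big[Z+\sum_{t<T}\lambda_t(\delta_t-k_t)\Big],\qquad\lambda_t=\sum_\tau m_\tau\mathbf 1\{\tau>t\}.
$$

The processes $\lambda$ of this form are exactly the nonnegative, nonincreasing adapted processes. To obtain a given such process, decompose it into level sets, using the stopping times $\tau_c=T\wedge\min\{t:\lambda_t\le c\}$.

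Adding a constant $c>0$ to $\lambda$ raises the inner maximum by at most $cT\delta_{\max}$. We may therefore restrict the infimum to positive $\lambda$, and write $\beta_t=1/\lambda_t$.

By (1) and backward induction, the inner maximum is $Y_0$, where $Y_T=\gamma^TC(x_T,a_T)$ and
$$
Y_t=\gamma^tC(x_t,a_t)+\frac{\delta_t}{\beta_t}+\frac1{\beta_t}\log\mathbb E_{\mathbf P}\big[e^{\beta_tY_{t+1}}\,\big|\,x_{0:t}\big].
$$

It remains to minimize jointly over $\pi$ and the nondecreasing process $\beta_t$. The recursion is continuous and nondecreasing in $Y_{t+1}$. The continuation problems at different successors are decoupled, and each depends on the past only through $(x_{t+1},\beta_t)$. Backward induction therefore gives (6).

The last assertion of the theorem holds because every envelope is contained in the relative-entropy ball of its own radius. ∎
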